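# The Transmission Cost of Stable Sparse Recovery under Sensor Censoring, With and Without Collaboration

Claude

*Autonomous unpublished manuscript*

***Abstract-*** **A network of $M$ sensors with fixed sensing vectors observes a nearly $K$-sparse signal in $\mathbb R^N$. We ask how many sensors must transmit, in the worst case, for the fusion center to obtain the usual $\ell_2/\ell_1$ guarantee when the tail and noise levels are known. Let $K=N^\alpha$ and $M=N^\beta$ with $0<\alpha<\beta\le1/4$. Measure the adversarial noise by the number $m\le M/\log(2K)$ of uncensored sensors needed to overcome it. With one broadcast from the fusion center, $O(K)$ transmissions suffice, and no form of collaboration improves this order. Without collaboration, among sensing matrices with arbitrary magnitudes and independent random signs, the optimum over all censoring rules has order $\min\{m+K\log N,\,K^{3/2}\}$, up to a logarithm when $m=K^{3/2+o(1)}$. So for these matrices local censoring saves at most a constant factor until $m$ approaches $K^{3/2}$, whereas one broadcast can save a polynomial factor. The polynomial separation holds for all sensing matrices if the sensors may also see private perturbations of bounded total $\ell_1$ norm.**

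# I. INTRODUCTION

*A. Overview*

Compressive sensing (CS) stably recovers every nearly $K$-sparse vector from $O(K\log(N/K))$ linear measurements [1], and this number is optimal [2], [3]. In a sensor network, however, energy is spent mainly on transmitting measurements. Censoring [4] lets a sensor inspect its reading before deciding whether to send it to the fusion center (FC).

Wu, Yang and Wang [5] combined censoring with sparse sensing vectors. They named the global reconstruction error as a natural design criterion, found it intractable, and optimized a local detection criterion instead. They also left inter-sensor collaboration as an open direction, and a particular cooperative protocol was later proposed in [6]. Two basic questions remain. How few transmissions can deliver the guarantee of uncensored CS? And how much does the answer depend on collaboration?

*B. Paper Contribution*

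We answer both questions for worst-case error and worst-case transmission count, in the ranges stated below.

1. Let $10^7K\log N\log^2(2K)\le M\le N^{0.9}$, and let the noise parameter satisfy $m\le M/\log(2K)$. For $K$ above a constant, the optimal number of transmissions with collaboration has order
$$\frac{K\log N}{\log\big(M/(K\log N)\big)}. \tag{1.1}$$
It is attained by sparse $\pm1$ sensing vectors, thresholds, linear programming, and one broadcast of a $K$-sparse vector. The lower bound holds for every matrix, even if a scheduler sees all readings before choosing the transmitters.

2. For signals in the unit $\ell_1$ ball, (1.1) is again optimal, and no broadcast is needed.

3. When the $K$ large entries are unrestricted, local censoring is much more expensive. For $K=N^\alpha$ and $M=N^\beta$ with $0<\alpha<\beta\le1/4$, and $m=0$ or $m=N^\gamma$ with $\gamma<\beta$, the optimal orders are as follows.

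| Noise level | No censoring | Local censoring, random-sign matrices | One broadcast |
|---|---|---|---|
| $m=0$ or $\gamma\le\alpha$ | $K\log N$ | $K\log N$ | $K$ |
| $\alpha<\gamma<3\alpha/2$ | $m$ | $m$ | $K$ |
| $\gamma>3\alpha/2$ | $m$ | $K^{3/2}$ | $K$ |

The local lower bounds allow arbitrary rules and decoders, chosen after the matrix is drawn. Random-sign matrices include the Gaussian and Bernoulli ensembles and the sparse ensemble of [5]. In a slightly larger noise model, the last two rows hold for all matrices.

Several ingredients come from earlier work. Our first sensor layer is an expander, used as in [7], where it gives $\ell_1$ error bounds. Hashing at several scales appears in [8]. The new step is to obtain $\ell_2$ accuracy while all scales together activate as few sensors as one scale does, up to a constant. The collaborative lower bound adds the Rogers–Shephard inequality [9] to the packing method of [2], [3]. The local lower bound uses a random-polytope argument in the style of [10] and a tail estimate in the style of [11]. Its averaging argument over signal components and scales is, to our knowledge, new. Unlike in adaptive sensing [12], feedback here never changes a sensing vector.

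Section II gives the model. Sections III and IV describe the scheme, Section V states the lower bounds, and Section VI lists what remains open. The main proofs are in the appendix.

# II. SYSTEM MODEL AND PROBLEM STATEMENT

As in [5], sensor $i$ holds
$$z_i=\phi_i^T(s+v_i),\qquad 1\le i\le M. \tag{2.1}$$
The matrix $\Phi$ has rows $\phi_i^T$. We write $\sigma_K(s)_1$ for the $\ell_1$ distance from $s$ to the $K$-sparse vectors. The vector $w_S$ equals $w$ on $S$ and vanishes elsewhere. Logarithms are natural, $K\ge2$, and $N$ is sufficiently large.

*Assumption 1:* $\sigma_K(s)_1\le1$. □

*Assumption 2:* $\sum_i\|v_i\|_2^2\le m/(NK)$, where $m\ge0$. □

Any known tail level $\delta>0$ and noise energy $\eta^2$ reduce to this form by scaling, with $m=NK\eta^2/\delta^2$. Where stated, we replace Assumption 2 by the following weaker one. It gives each sensor a private tail, in the spirit of the innovation model of [13].

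*Assumption 2′:* $v_i=v_i'+v_i''$, where $(v_i')$ satisfies Assumption 2 and $\sum_i\|v_i''\|_1\le1$. □

A *collaborative scheme* consists of $\Phi$, a Borel map $z\mapsto\mathcal I(z)\subseteq\{1,\dots,M\}$, and a decoder that computes $\hat s$ from $(\mathcal I,z_{\mathcal I})$. The scheme is *local* if $\mathcal I(z)=\{i:z_i\in\mathcal R_i\}$ for fixed sets $\mathcal R_i$. Its *cost* $E$ is the maximum of $|\mathcal I(z)|$ over admissible signals and noises. It is *valid* if all of them satisfy
$$\|\hat s-s\|_2\le C_0/\sqrt K. \tag{2.2}$$
Our upper bounds use $C_0=10^6$, and the lower bounds hold for every fixed $C_0\ge1$. The positive constants $c,C$ depend only on $C_0$.

*Remarks:*

(i) Every deterministic interactive protocol is a collaborative scheme, with $\mathcal I$ the set of sensors that ever speak. Indeed, the FC can replay the protocol from $(\mathcal I,z_{\mathcal I})$. Likewise, the ternary rule of [5] is covered by local schemes, since a hard decision is a function of $z_i$.

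(ii) Take $n=C(m+K\log N)$ random $\pm1$ sensing vectors and let all of them transmit. With high probability $\Phi/\sqrt n$ has the restricted isometry property. The correspondingly scaled noise has norm at most $2/\sqrt K$, even under Assumption 2′. By [1], this uncensored scheme is valid.

(iii) That order is optimal without censoring when $K\le N^{0.9}$. The term $K\log N$ is necessary by [2]. Also, a matrix with $n$ unit rows has a column of norm at most $\sqrt{n/N}$, and noise can hide an entry of size $3C_0/\sqrt K$ in that position unless $n\ge cm$. □

# III. PROPOSED CENSORING SCHEME

Throughout Sections III and IV, assume
$$10^7K\log N\log^2(2K)\le M\le N^{0.9}. \tag{3.1}$$

*A. Layered Sensing Vectors*

Put
$$Q=\frac{M}{K\log N},\quad D=\Big\lceil\frac{512\log N}{\log Q}\Big\rceil,\quad J=\lceil\log_4K\rceil,\quad R=\frac{M}{2(J+1)DK}.$$
Since $J+1\le3\log(2K)$ and $D\le513\log N/\log Q$, condition (3.1) gives
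$$R\ge\sqrt Q\ge1026(J+1),\qquad R^D\ge N^{256}. \tag{3.2}$$

The sensors form layers $\mathcal L_0,\dots,\mathcal L_J$. Layer $j$ has $D2^j$ blocks, each with $b_j=\lceil RK/2^j\rceil$ sensors. This uses at most $M$ sensors. In each block, every coordinate is assigned to one uniformly random sensor, with all choices independent. The vector $\phi_i$ has entries $\pm1$ on the set $\mathcal A_i$ assigned to sensor $i$, and is zero elsewhere.

Set $\tau_i=2^j/K$ for $i\in\mathcal L_j$. Let $\|\cdot\|_*$ be the norm with unit ball
$$\Big\{w:\sum_i(|w_i|-\tau_i)_+\le D\Big\}.$$

***Theorem 3.1:*** With probability tending to one over the supports, the following hold for every choice of signs.

(a) $|\mathcal A_i|\le2N\tau_i/R$ for all $i$.

(b) If $\|x\|_1\le1$, at most $4DK$ sensors have $|\phi_i^Tx|>16\tau_i$.

(c) For all $h$ and $|S|\le K$, we have $\|h_S\|_1\le\frac14\|h\|_1+2\|(\Phi h)_{\mathcal L_0}\|_*$.

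(d) For all $h$, we have $\|h\|_2\le4K^{-1/2}\max\{\|h\|_1,\|\Phi h\|_*\}$.

*[Proof]:* See Appendix A. □

Neither (b) nor (d) loses a factor depending on the number of layers. From now on, fix a matrix with these properties.

*B. Censoring Rules*

Under the *local rule*, sensor $i$ transmits when $|z_i|>20\tau_i$. The FC forms $\tilde z$ by entering zero for each missing reading.

The *one-broadcast rule* has three steps.

1. The sensors in $\mathcal L_0$ follow the local rule, which defines $\tilde z$ on $\mathcal L_0$.
2. The FC finds a minimizer $\tilde s$ of $\|x\|_1$ subject to $\|(\tilde z-\Phi x)_{\mathcal L_0}\|_*\le22$. It broadcasts the vector $\bar s$ of the $K$ largest entries of $\tilde s$ in magnitude. Ties are broken lexicographically.
3. Every other sensor transmits when $|z_i-\phi_i^T\bar s|>12000\tau_i$. The FC sets $\tilde z_i=z_i$ if it does, and $\tilde z_i=\phi_i^T\bar s$ otherwise.

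# IV. SIGNAL RECONSTRUCTION

Under either rule, $\hat s$ is a solution of the linear program
$$\text{minimize }\|x\|_1\quad\text{subject to}\quad\|\tilde z-\Phi x\|_*\le12002. \tag{4.1}$$

***Theorem 4.1:*** Assume (3.1) and $m\le M/\log(2K)$. Under Assumptions 1 and 2′, and hence under Assumptions 1 and 2, both rules give valid schemes. The one-broadcast rule has cost at most $11DK$. The local rule has cost at most $9DK^{3/2}$, and it activates at most $5DK$ sensors whenever $\|s\|_1\le1$.

*[Proof]:* See Appendix B. □

# V. LOWER BOUNDS

*A. Arbitrary Collaboration*

***Theorem 5.1:*** Let $100C_0^2\le K\le N^{0.9}$. Suppose that, for every noiseless signal with $\|s\|_1\le1$, a collaborative scheme satisfies (2.2) and activates at most $E\le M$ sensors. Then
$$E\log(eM/E)\ge cK\log N.$$
In particular, $E\ge cK\log N/\log(eQ)$ whenever $Q=M/(K\log N)\ge1$.

*[Proof]:* See Appendix C. □

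Together with Theorem 4.1, this proves contributions 1 and 2.

*B. Local Censoring*

A *random-sign matrix* has entries $\xi_{il}a_{il}$. Here the $a_{il}\ge0$ are arbitrary, and the $\xi_{il}$ are independent uniform signs. Random magnitudes independent of the signs are covered by conditioning. Define
$$H=\min\Big\{m,\ K^{3/2}\,\frac{\log(e+m/K^{3/2})}{\log M}\Big\}.$$

***Theorem 5.2:***

(a) Let $\log^9N\le K\le M\le N^{1/4}$, and let $\Phi$ be a random-sign matrix. With probability at least $1-\exp(-N^{1/5})$, every local scheme on $\Phi$ that is valid under Assumptions 1 and 2 has
$$E\ge c\max\{K\log K,\ H\}.$$

(b) Let $M\ge2$ and let $\Phi$ be any matrix. Every local scheme on $\Phi$ that is valid under Assumptions 1 and 2′ has $E\ge cH$.

*[Proof]:* See Appendix D. □

Define the optimal random-sign cost as the least $E$ for which some choice of magnitudes admits a valid local scheme of cost at most $E$ with probability at least $1/2$.

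***Corollary 5.3:*** Fix $0<\alpha<\beta\le1/4$ and $\gamma<\beta$. Let $K=\lfloor N^\alpha\rfloor$, $M=\lfloor N^\beta\rfloor$, and $m\in\{0,N^\gamma\}$. The optimal costs have the orders tabulated in Section I-B, with constants depending on the exponents. Under Assumption 2′, the last two rows hold with no restriction on the matrix.

*[Proof]:* Here $D=O(1)$, and $\log K$, $\log M$ and $\log N$ are comparable. The upper bounds follow from Remark (ii) and Theorem 4.1, both of which permit random signs. The lower bounds follow from Remark (iii) and Theorems 5.1 and 5.2. □

At the boundary $\gamma=3\alpha/2$, the same results place the local cost between $cK^{3/2}/\log N$ and $O(K^{3/2})$.

# VI. CONCLUSIONS

In the range (3.1), one broadcast provides the whole benefit of collaboration, up to a constant factor. Its role is to cancel the large signal entries, so that a threshold responds only to what the FC does not yet know. In the setting of Corollary 5.3, no local rule can substitute for it.

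We have not removed the random-sign hypothesis under Assumption 2, or the restriction $M\le N^{1/4}$ in Theorem 5.2(a). For networks smaller than (3.1) permits, the collaborative bounds can differ by a factor of order $\log\log K$. The constants are not optimized, and the results do not address average-case criteria.

# APPENDIX

*A. Proof of Theorem 3.1*

**Part (a).** For $i\in\mathcal L_j$, the size $|\mathcal A_i|$ is binomial with mean $N/b_j\in[N^{0.1},N\tau_i/R]$. Apply Chernoff's inequality and a union bound.

**Part (b).** Let $\mathcal G$ be the set of nonnegative vectors with entries in $K^{-1}\mathbb Z$ and $\ell_1$ norm at most 4. Then $|\mathcal G|\le(N+1)^{4K}$. For $y\in\mathcal G$, define the *load* of sensor $i$ as $\sum_{l\in\mathcal A_i}\min(y_l/\tau_i,1)$. Its mean is at most $4/R$.

The total load of $n=DK$ fixed sensors is a sum of independent $[0,1]$ variables, one for each pair of a coordinate and a block. It reaches $8n$ with probability at most $(e/(2R))^{8n}\le R^{-7n}$. There are at most $(eM/n)^n\le R^{2n}$ choices of the sensors. By (3.2), with probability tending to one, every $y\in\mathcal G$ gives load at least 8 to fewer than $DK$ sensors.

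Now let $\|x\|_1\le1$. The number of sensors $i$ containing a coordinate with $|x_l|>\tau_i$ is at most
$$\sum_l\ \sum_{j:\,2^j<K|x_l|}D2^j\le2DK.$$
Let $\mathcal B$ be the set of the remaining sensors with $\mu_i:=\sum_{l\in\mathcal A_i}|x_l|>16\tau_i$.

As in Maurey's empirical method, round each $|x_l|$ independently and without bias to an adjacent multiple of $1/K$, obtaining $y$. For $i\in\mathcal B$, the entries of $y$ on $\mathcal A_i$ remain at most $\tau_i$. Their sum has mean $\mu_i$ and variance at most $\mu_i/K$. By Chebyshev's inequality it exceeds $8\tau_i$ with probability at least $3/4$. By Markov's inequality, $y\in\mathcal G$ with probability at least $3/4$. Hence some $y\in\mathcal G$ gives load at least 8 to at least half of $\mathcal B$. So $|\mathcal B|\le2DK$, which proves (b).

**A collision bound.** Fix distinct coordinates $l_1,\dots,l_n$ and integers $0\le k_j\le n$. Say that position $\nu$ *collides* in a block of layer $j$ if $l_\nu$ shares its sensor with some $l_{\nu'}$ where $\nu'<\nu$ and $\nu'\le k_j$. Let $X$ count the colliding pairs of a position and a block, and put
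$$\omega=\frac{D}{K\sqrt R}\sum_j4^jk_j.$$
Expose the assignments in order. Each collision in layer $j$ has conditional probability at most $k_j/b_j$, so $\mathbb E R^{X/2}\le e^{n\omega}$. Therefore
$$\Pr\{X>n(D/32+\omega)\}\le R^{-nD/64}\le N^{-4n}.$$
There are at most $N^n(n+1)^{J+1}\le N^{2n}$ choices of the sequence and the $k_j$. With probability tending to one, $X\le n(D/32+\omega)$ for all choices and all $n$. The bound extends to $k_j>n$, since replacing $k_j$ by $\min(k_j,n)$ leaves $X$ unchanged.

Given $h$, order its coordinates by decreasing magnitude. Let $S_j$ consist of the first $k_j$. Let $\mathcal N$ contain, for each $j$, the sensors of layer $j$ whose supports meet $S_j$.

For $i\in\mathcal N$, every coordinate of $\mathcal A_i$ except the first collides. So, in a block of layer $j$, the norm $\|h_{S_j}\|_1$ is at most the sum of $|\phi_i^Th|$ over that block's sensors in $\mathcal N$, plus twice the total magnitude of the colliding coordinates. Sum over blocks, and apply summation by parts with the bound on $X$ for each prefix. This gives
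$$D\sum_j2^j\|h_{S_j}\|_1\le\Big(D+\frac DK\sum_j4^jk_j\Big)\|(\Phi h)_{\mathcal N}\|_*+\Big(\frac D{16}+2\omega\Big)\|h\|_1. \tag{A.1}$$
Here we used $\sum_{i\in\mathcal N}\tau_i\le(D/K)\sum_j4^jk_j$.

**Part (c).** In (A.1) take $k_0=K$ and all other $k_j=0$, and use $\sqrt R\ge32$.

**Part (d).** By scaling, assume that both norms in the maximum are at most 1. Take
$$S_j=\{l:|h_l|>2^{j+1}/K\},\qquad\Sigma=\sum_j2^j\|h_{S_j}\|_1.$$
Then $K^{-1}\sum_j4^jk_j\le\Sigma/2$. So (A.1) gives $\Sigma\le1+\Sigma/2+1/16+\Sigma/32$, and thus $\Sigma<3$.

If $l\notin S_0$, then $K|h_l|\le2$. If $l\in S_j\setminus S_{j+1}$ with $j<J$, then $K|h_l|\le4\cdot2^j$. If $l\in S_J$, then $|h_l|\le3/2^J$, so $K|h_l|\le3\cdot2^J$. Consequently $K\|h\|_2^2\le2+4\Sigma\le14$. □

*B. Proof of Theorem 4.1*

Write $w=z-\Phi s=w'+w''$ according to Assumption 2′. Since $m\le6DRK$, Theorem 3.1(a) gives
$$\sum_i(w_i')^2/\tau_i\le\frac{2m}{RK}\le12D.$$
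Moreover $|w_i'|\le2\tau_i+(w_i')^2/(8\tau_i)$ and $\|w''\|_1\le1$. Hence $\|w\|_*\le2$. In particular, at most $DK$ sensors have $|w_i|>4\tau_i$.

Let $S$ index the $K$ largest entries of $s$. Suppose that $\|x\|_1\le\|s\|_1$, and put $h=x-s$. Then $\|h\|_1\le2\|h_S\|_1+2$, so Theorem 3.1(c) gives
$$\|h\|_1\le8\|(\Phi h)_{\mathcal L_0}\|_*+4. \tag{B.1}$$

**Accuracy.** Under either rule, $|\tilde z_i-z_i|\le12000\tau_i$. So $s$ is feasible in (4.1), and $h=\hat s-s$ has $\|\Phi h\|_*\le24004$. Now (B.1) and Theorem 3.1(d) give $\|h\|_2\le10^6/\sqrt K$.

**Cost of the local rule.** Apply Theorem 3.1(b) to $s-s_S$ and use the noise count. At most $5DK$ active sensors have supports disjoint from $S$. At most $KD2^{J+1}\le4DK^{3/2}$ supports meet $S$. This gives the bound $9DK^{3/2}$. If $\|s\|_1\le1$, apply Theorem 3.1(b) to $s$ itself to get $5DK$.

**Cost of the one-broadcast rule.** At most $DK$ supports in $\mathcal L_0$ meet $S$, so step 1 costs at most $6DK$. The signal $s$ is feasible in step 2, so (B.1) gives $\|\tilde s-s\|_1\le356$. It follows that
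$$\|s-\bar s\|_1\le356+\sigma_K(\tilde s)_1\le713.$$
Since $16\cdot713+4<12000$, Theorem 3.1(b) and the noise count bound the cost of step 3 by $5DK$. □

*C. Proof of Theorem 5.1*

Let $k=\lfloor K/(100C_0^2)\rfloor$. There are at least $(N/(4k))^{k/2}$ subsets of size $k$ with pairwise intersections smaller than $k/2$ [2]. Let $\mathcal X$ consist of their indicator vectors multiplied by $4/(5k)$. Write $B_1$ for the unit $\ell_1$ ball.

The sets $x+\frac15B_1$, for $x\in\mathcal X$, lie in $B_1$. Points in two different sets differ by at least $2/5$ in $\ell_1$ norm on at most $2k$ coordinates. Their Euclidean distance therefore exceeds $2C_0/\sqrt K$, so they must produce different data at the FC.

Put $P=\frac15\Phi B_1$. This is a symmetric convex body in the range $W$ of $\Phi$, whose dimension is $r\le M$. There are at most $L=(eM/E)^E$ possible active sets. So for each $x$ there is a set $I$ such that
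$$A_x=\{z\in\Phi x+P:\mathcal I(z)=I\}$$
has volume at least $\mathrm{vol}_r(P)/L$. Keep at least $|\mathcal X|/L$ of the vectors $x$ that share the same $I$.

Let $F=\{z\in W:z_I=0\}$. Let $\pi$ be the orthogonal projection of $W$ onto the orthogonal complement of $F$ in $W$, whose dimension is $j\le E$. The Rogers–Shephard inequality [9] states that
$$\mathrm{vol}_j(\pi P)\,\mathrm{vol}_{r-j}(P\cap F)\le\binom rj\mathrm{vol}_r(P).$$
By Brunn's theorem, $P\cap F$ is a largest section of $P$ parallel to $F$. Since $\binom rj\le L$, Fubini's theorem gives
$$\mathrm{vol}_j(\pi A_x)\ge\frac{\mathrm{vol}_r(P)}{L\,\mathrm{vol}_{r-j}(P\cap F)}\ge\frac{\mathrm{vol}_j(\pi P)}{L^2}.$$

The sets $\pi A_x$ are Lebesgue measurable, being projections of Borel sets. They lie in $5\pi P$. They are disjoint, because $\pi z$ determines $z_I$. Hence $|\mathcal X|\le L^35^E$, and taking logarithms proves the first claim.

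For the second claim, write $E=\lambda K\log N$. Then $\lambda\log(eQ)+\lambda\log(1/\lambda)\ge c$. One of the two terms is at least $c/2$, and either case gives the stated bound. □

*D. Proof of Theorem 5.2*

Fix a valid local scheme of cost $E$. Write $I(x)=\mathcal I(\Phi x)$ and $t=3C_0$. Call $w\in\mathbb R^M$ *maskable off $S$* if $w_i=\phi_i^T(g+v_i)$ for all $i$, where $\|g\|_1\le1$, $g_S=0$, and $(v_i)$ is an admissible noise.

The first lemma is the only place where locality is used.

***Lemma D.1:*** Let $T\ge1$ be an integer. Let $h$ be a random vector with at most $K/T$ nonzero entries and $\Pr\{\|h\|_2\ge t/\sqrt K\}\ge1/2$. Let $c_i(h)\in[0,B]$ satisfy $\mathbb Ec_i(h)\le\mu$ for all $i$. Suppose that $(\Phi h)_{\mathcal J}$ is maskable off $\operatorname{supp}h$ for every set $\mathcal J$ with $\sum_{i\in\mathcal J}c_i(h)\le1/2$. Then, for every $\theta>0$,
$$\frac14\le E\Big(\mu+\frac{\mu e^\theta}{\theta}+\frac{B\log M}{\theta T}\Big). \tag{D.1}$$

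*[Proof]:* Take independent copies $h_1,\dots,h_T$ of $h$. Set $x=\sum_\nu h_\nu$ and $\mathcal J=I(x)\cup I(x-h_1)$. Both $x$ and $x-h_1$ are $K$-sparse.

Suppose that $g$ and $(v_i)$ mask $(\Phi h_1)_{\mathcal J}$ off $\operatorname{supp}h_1$. Compare the noiseless signal $x-h_1$ with the signal $x-g$ under the noise $(-v_i)$. Both are admissible. On $\mathcal J$ their readings agree. Outside $\mathcal J$ their readings are those of $x-h_1$ and of $x$, so the sensor is silent in both cases. The FC cannot distinguish the two signals, yet they are at distance at least $\|h_1\|_2$. When $\|h_1\|_2\ge t/\sqrt K$, this contradicts (2.2). Therefore
$$\mathbb E\sum_{i\in\mathcal J}c_i(h_1)\ge\frac14.$$

The set $I(x-h_1)$ is independent of $h_1$, so it contributes at most $E\mu$ to this expectation. Put $Y_i=\sum_\nu c_i(h_\nu)$. By exchangeability, $I(x)$ contributes at most $(E/T)\,\mathbb E\max_iY_i$. Finally, $\mathbb Ee^{\theta Y_i/B}\le\exp(e^\theta T\mu/B)$, which gives
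$$\mathbb E\max_iY_i\le(B\log M+e^\theta T\mu)/\theta.\qquad\square$$

**The bound $H$ in part (b).** Assume $m>0$. Discard zero rows, and rescale the others so that $\|\phi_i\|_\infty=1$. Let $h$ have a single entry $t/\sqrt K$ at a uniformly random position. Take
$$c_i(h)=\min\Big\{|\phi_i^Th|,\ \frac{NK}{m}\frac{(\phi_i^Th)^2}{\|\phi_i\|_2^2}\Big\}. \tag{D.2}$$
Suppose these numbers sum to at most $1/2$ over $\mathcal J$. Where the first term is smaller, produce the reading with a one-sparse $v_i''$. Elsewhere on $\mathcal J$, produce it with $v_i'$ parallel to $\phi_i$. This noise satisfies Assumption 2′.

Lemma D.1 thus applies with $T=K$, $B=t/\sqrt K$ and $\mu=t^2/m$. Taking $\theta=\log(e+m/K^{3/2})$ gives
$$\frac14\le CE\Big(\frac1m+\frac{\log M}{\theta K^{3/2}}\Big),$$
that is, $E\ge cH$.

**Masking with a common tail.** For part (a), let $\alpha_i$ be the $\lceil N^{2/3}\rceil$-th largest magnitude in row $i$. Put
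$$U=\{l:a_{il}\le\alpha_i\text{ for all }i\}.$$
Then $|U|\ge N-MN^{2/3}\ge N/2$. Rescale the rows so that $\alpha_i\in\{0,1\}$. Rows with $\alpha_i=0$ vanish on $U$.

Let $p=\lfloor(\log N)/30\rfloor$. With $l$ uniform on $U$, define
$$\beta_i(u)=\frac1{14}\mathbb E\min(pu\,a_{il}^2,\,a_{il}),\qquad\Gamma_i(w)=|w|\int_0^1\mathbf 1\{|w|>\beta_i(u)\}\,du.$$
Note that $\Gamma_i(w)\le|w|$.

***Lemma D.2:*** With probability at least $1-\exp(-N^{1/5})$, the following holds. Whenever $|S|\le K$, $w_i=0$ on the rows with $\alpha_i=0$, and $\sum_i\Gamma_i(w_i)\le1/2$, there is $g$ with $\Phi g=w$, $\|g\|_1\le1$ and $g_S=0$.

*[Proof]:* Let $\psi_l$ be the columns of $\Phi$. For deterministic $y$, put $P_l(y)=\Pr\{y^T\psi_l>1\}$. Consider
$$\Delta=\sup_y\sum_l\big(P_l(y)-\mathbf 1\{y^T\psi_l>1\}\big).$$
Half-spaces cut out at most $(N+1)^{M+1}$ subsets of $N$ points in $\mathbb R^M$. Symmetrization therefore gives $\mathbb E\Delta\le C\sqrt{NM\log N}$. By the bounded differences inequality, $\Delta+K\le N^{0.63}$ with the stated probability. Work on this event.

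If no suitable $g$ exists, separation gives $y$ with $y^Tw>1$ and $|y^T\psi_l|\le1$ for all $l\notin S$. Then
$$\sum_lP_l(y)\le N^{0.63}. \tag{D.3}$$
If $|y_i|a_{il}>1$, symmetry gives $P_l(y)\ge1/4$. So (D.3) forces $|y_i|\alpha_i\le1$ for every $i$.

Fix $l$ and write $q_i=|y_i|a_{il}$. We claim that
$$\sum_i\min(pq_i^2,q_i)>6\quad\Longrightarrow\quad P_l(y)\ge\tfrac12(3/32)^p\ge\tfrac12N^{-0.08}. \tag{D.4}$$
There are two cases.

- Suppose the $q_i$ exceeding $1/p$ sum to more than 1. Then at most $p$ of them already do, and their terms in $y^T\psi_l$ are all positive with probability at least $2^{-p}$.
- Otherwise the squares of the remaining $q_i$ sum to more than $5/p$. Greedily form $p$ disjoint groups, each with sum of squares in $(4/p^2,5/p^2]$. By the Paley–Zygmund inequality, the signed sum of each group exceeds $1/p$ with probability at least $3/32$, independently.

In both cases the unused terms have a nonnegative sum with probability at least $1/2$. This proves (D.4).

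By (D.3), at most $2N^{0.71}$ columns satisfy the hypothesis of (D.4). For $l\in U$, the sum in (D.4) is at most $M$. Its average over $U$ is therefore at most 7, which says that $\sum_i|y_i|\beta_i(|y_i|)\le1/2$.

Since $\beta_i$ is nondecreasing, and $|y_i|\le1$ wherever $w_i\ne0$,
$$|y_iw_i|=\int_0^{|y_i|}|w_i|\,du\le\Gamma_i(w_i)+|y_i|\beta_i(|y_i|).$$
Summing gives $y^Tw\le1$, a contradiction. □

**The bound $H$ in part (a).** Fix a matrix satisfying Lemma D.2. Use (D.2), with the position of $h$ uniform on $U$. Lemma D.2 produces the readings previously assigned to $v_i''$ by a single tail $g$, without changing any other reading. The earlier calculation applies with $\mu=2t^2/m$, and gives $E\ge cH$.

**The noiseless bound.** It remains to prove $E\ge cK\log K$. The next lemma shows that one sensor cannot be expensive to mask at many sparsity scales at once.

***Lemma D.3:*** Fix a row, and omit its index. Let $a_1,a_2,\dots$ be independent copies of $a=a_{il}$, with $l$ uniform on $U$. Let $\epsilon_\nu$ be independent uniform signs, and put $Z_k=t(kK)^{-1/2}\sum_{\nu\le k}\epsilon_\nu a_\nu$. If $4^{n-1}\le K$, then
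$$\sum_{k\in\{1,4,\dots,4^{n-1}\}}\mathbb E\,\Gamma(Z_k)\le\frac CK\Big(1+\frac np\Big).$$

*[Proof]:* We have $0\le a\le1$, and may assume $\sigma^2=\mathbb Ea^2>0$. For $u\le1/p$ we have $\beta(u)=pu\sigma^2/14$. For each $k$, this range of integration contributes at most
$$\frac{14\,\mathbb EZ_k^2}{p\sigma^2}=\frac{14t^2}{pK}.$$

Now fix $u\ge1/p$, and write $\beta=\beta(u)\ge\sigma^2/14$. Let $X=t\epsilon a/\sqrt{kK}$ denote one summand. Split $Z_k=Z'+Z''$, where $Z'$ collects the summands of magnitude at most $\beta$. Then
$$|Z_k|\mathbf 1\{|Z_k|>\beta\}\le2|Z''|+2|Z'|\mathbf 1\{|Z'|>\beta/2\}.$$
Put $V=\mathbb EZ'^2$ and $f(V)=\min(\sqrt V,V^2/\beta^3)$. We have $\mathbb E|Z'|\le\sqrt V$ and $\mathbb EZ'^4\le k\mathbb E[X^4;|X|\le\beta]+3V^2$. Hence
$$\mathbb E\big[|Z_k|;|Z_k|>\beta\big]\le Ck\,\mathbb E\min(|X|,X^4/\beta^3)+Cf(V). \tag{D.5}$$

For the first term, let $r=\beta/|X|$ when $a>0$. Then
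$$k\min(|X|,X^4/\beta^3)=\frac{t^2a^2}{K\beta}\min(r,r^{-2}).$$
For fixed $a$, the number $r$ doubles when $k$ is multiplied by 4. So the first term of (D.5), summed over all $k$, is at most $C\sigma^2/(K\beta)\le C/K$.

For the second term, write $V=V_1+V_2$, according to whether $a\le1/(pu)$ or not. The definition of $\beta$ gives
$$V_1\le\frac{C\beta}{Kpu},\qquad V_2\le\frac{C\beta}{K}\min(1,\beta\sqrt{kK}).$$
Also $f(V)\le4f(V_1)+4f(V_2)$. Using $\min(1,x)^2\le x$, we get $f(V_2)\le(C/K)\sqrt{k/K}$. This sums over $k$ to at most $C/K$. Both of the sums just bounded are uniform in $u$.

Finally, put $G(u)=Kpu\,\beta(u)$. Then
$$f(V_1)\le\frac{C}{Kpu}\min(\sqrt G,1/G).$$
The function $\beta$ is Lipschitz and nondecreasing, so $G'/G\ge1/u$ almost everywhere. For each $k$, therefore,
$$\int_{1/p}^1f(V_1)\,du\le\frac C{Kp}\int_0^\infty\min(\sqrt G,1/G)\frac{dG}G\le\frac{C}{Kp}.$$
Adding the contributions proves the lemma. □

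To finish, let $n=1+\lfloor\frac14\log_4K\rfloor$, and choose $k$ uniformly from $\{1,4,\dots,4^{n-1}\}$. Let $h$ be the sum of $k$ independent one-sparse vectors, each with a uniform position in $U$, a uniform sign, and magnitude $t/\sqrt{kK}$. With probability at least $1/2$ the positions are distinct, and then $\|h\|_2=t/\sqrt K$.

Take $c_i(h)=\Gamma_i(\phi_i^Th)$. By Lemmas D.2 and D.3, Lemma D.1 applies without noise, with
$$T=\lfloor K^{3/4}\rfloor,\qquad B=tK^{-3/8},\qquad\mu=\frac CK\Big(\frac1n+\frac1p\Big)\le\frac{C}{K\log K}.$$
Since $\log M\le K^{1/9}$, we have
$$\frac{B\log M}{T}\le CK^{-1-1/72}\le\frac{C}{K\log K}.$$
Inequality (D.1) with $\theta=1$ now gives $E\ge cK\log K$. □
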